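Claude

*Autonomous unpublished manuscript*

Probability Theory

# On the minimum f-divergence for given causal total variation

**Abstract**

The causal total variation $V_n$ between the laws of two processes with $n$ steps is twice the least probability of disagreement under a coupling that does not look ahead. For every convex $f$ and every $n$ we determine $L_{f,n}(v)=\inf\{D_f(P,Q):V_n(P,Q)=v\}$ by means of a one-dimensional recursion. Since $V_1$ is the usual total variation, the case $n=1$ is Gilardoni's theorem. For the power divergences of order $0\le\alpha\le1$, which include the Kullback–Leibler divergence $K$ in both directions, we parametrize the whole curve by elementary functions. We also prove that the best constant in the causal Pinsker inequality $V_n\le C_n\sqrt{2K}$ is $C_n=2\gamma_n$, where $\gamma_0=0$ and $\gamma_{n+1}=(1+\gamma_n^2)/2$.

**Résumé**

**Sur la f-divergence minimale pour variation totale causale donnée.** Pour toute fonction convexe $f$ et tout horizon $n$, une récurrence en dimension un fournit la borne inférieure optimale de $D_f$ lorsque la variation totale causale $V_n$ est fixée. Le cas $n=1$ est le théorème de Gilardoni. Pour les divergences de puissance d'ordre $0\le\alpha\le1$, la courbe admet un paramétrage élémentaire. La meilleure constante dans l'inégalité $V_n\le C_n\sqrt{2K}$ est $C_n=2\gamma_n$, où $\gamma_0=0$ et $\gamma_{n+1}=(1+\gamma_n^2)/2$.

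## 1. Main results

Let $P$ and $Q$ be the laws of processes $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ with coordinates in Polish spaces, and write $X^k=(X_1,\dots,X_k)$. A coupling is *causal* if, for each $k$, $Y^k$ is conditionally independent of $X$ given $X^k$. The *causal total variation* is $V_n(P,Q)=2\inf\Pr(X\ne Y)$, the infimum being over causal couplings. It dominates $V(P,Q)=\int|q-p|\,d\mu$, where $p,q$ are densities with respect to a dominating measure $\mu$, and it equals $V$ when $n=1$. Our problem is to compute
$$L_{f,n}(v)=\inf\{D_f(P,Q):V_n(P,Q)=v\},$$
where $f:\,]0,\infty[\,\to\mathbf R$ is convex, $f(1)=0$, $D_f(P,Q)=\int f(q/p)\,p\,d\mu$, and the state spaces are arbitrary.

The main examples are the power divergences, generated by $f_\alpha(u)=[u^\alpha-1-\alpha(u-1)]/[\alpha(\alpha-1)]$. The limits $f_0(u)=u-1-\log u$ and $f_1(u)=u\log u-u+1$ give $K(P,Q)=\int p\log(p/q)\,d\mu$ and $K(Q,P)$. The orders $1/2$ and $2$ give multiples of the squared Hellinger distance and of $\chi^2$. Adding a multiple of $u-1$ to $f$ does not change $D_f$.

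For $n=1$ the problem was solved for $K$ by Fedotov, Harremoës and Topsøe [9], and for every convex $f$ by Gilardoni [10]. A dual form of the solution is due to Agrawal and Horel [2]. The extensions in [12,14,15] replace $V$ by one or several $f$-divergences. They do not cover $V_n$, which is not a function of the law of $q/p$. For general $n$, the closest result is that of Beiglböck and Zona [4]. They proved that $V_n\le2\sqrt{2K}$, with $K$ in either direction, and that the factor $2$ is asymptotically sharp as $n\to\infty$. This leaves undetermined the best constant for each $n\ge2$, as well as the curve $L_{f,n}$. We obtain both.

We put $f(0)=\lim_{u\downarrow0}f(u)$ and $\bar s=\lim_{u\to\infty}f(u)/u$. Let $P_k,Q_k$ be the laws of $X^k,Y^k$, and let $Z_k$ be the density of the $P_k$-absolutely continuous part of $Q_k$, with $Z_0=1$. Under $P$ this is a nonnegative supermartingale, and $D_f=E_Pf(Z_n)+\bar s(1-E_PZ_n)$, with $\infty\cdot0=0$. Moreover (see [4] and Proposition 2.1),
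$$V_n(P,Q)=2\Big(1-E_P\min_{0\le k\le n}Z_k\Big).\tag{1}$$
Thus $V_n=0$ only when $P=Q$, and $V_n=2$ only when $P\perp Q$. Hence $L_{f,n}(0)=0$ and $L_{f,n}(2)=f(0)+\bar s$, and we may restrict attention to $0<v<2$.

Define
$$\psi(s)=\sup_{u>0}\{s(u-1)-f(u)\},\qquad I=\{s:\psi(s)<\infty\}.$$
The function $\psi$ is nonnegative, convex and lower semicontinuous. It grows at most linearly at $-\infty$, and it is continuous on $I$, an interval with endpoints $-\infty$ and $\bar s$. For $s\in I$ and $\lambda\ge0$, let $\Psi_1(s,\lambda)=\psi(s-\lambda)$ and
$$\Psi_{k+1}(s,\lambda)=\max_{0\le a\le1}\big\{a\,\psi(s-\lambda a)+(1-a)\Psi_k(s-\lambda a,\lambda)\big\}.\tag{2}$$

**Theorem 1.1.** *For every convex $f$ with $f(1)=0$, every $n\ge1$ and $0<v<2$,*
$$L_{f,n}(v)=\max_{s\in I,\ \lambda\ge0}\Big\{\frac{\lambda v}2-\max\big[\psi(s),\Psi_n(s,\lambda)\big]\Big\}.\tag{3}$$
*As $n\to\infty$, this decreases to*
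$$L_{f,\infty}(v)=\max_{s\in I,\ \lambda\ge0}\Big\{\frac{\lambda v}2-\int_0^\infty\psi(s-\lambda x)e^{-x}\,dx\Big\}.\tag{4}$$

In view of (1), the limit (4) is a form of the classical Hardy–Littlewood bound for martingales [5,7]. Our contribution is the solution at each finite horizon. Induction on the horizon is a familiar method for martingale inequalities: see Cox [6] for Doob's inequality and [3] for the general principle.

The solution has a geometrical description. Call $f$ *regular* if it is $C^2$, $f''>0$, and $g(u)=(u-1)f'(u)-f(u)$ tends to $\infty$ both as $u\to0$ and as $u\to\infty$. Given $\lambda>0$ and $y_0>0$, put $z_0=y_0$, $a_0=1$ and, for $0\le j<n$,
$$f'(y_{j+1})=f'(y_j)+\lambda a_j,\qquad z_{j+1}=z_j+a_j(w_j-z_j),\qquad a_{j+1}=\frac{z_{j+1}-z_j}{y_{j+1}-z_j},\tag{5}$$
where $w_j$ is the abscissa at which the tangents to $f$ at $y_j$ and $y_{j+1}$ meet. If the first equation can be solved at every step, we call the result a *chain*. Since $y_j<w_j<y_{j+1}$, induction gives $z_j<z_{j+1}<y_{j+1}$ and $0<a_{j+1}<a_j$. With $\pi_j=a_j\prod_{i=j+1}^n(1-a_i)$, define
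$$v^*=2\Big(1-\sum_{j=0}^n\pi_j\frac{z_j}{z_n}\Big),\qquad d^*=\sum_{j=0}^n\pi_jf\Big(\frac{y_j}{z_n}\Big).\tag{6}$$

**Theorem 1.2.** (i) *Let $f$ be regular. Every chain with $z_n=1$ defines a pair $(P,Q)$, supported by $n+1$ trajectories, with $V_n=v^*$ and $D_f=d^*$. For each $\lambda>0$ there is such a chain for which $L_{f,n}(v^*)=d^*$ and $L_{f,n}$ has a supporting line of slope $\lambda/2$ at $v^*$.*

(ii) *Let $f=f_\alpha$ with $0\le\alpha\le1$. The numbers $t>0$ for which $y_0=1$ and $\lambda=t$ produce a chain form an interval. As $t$ runs over this interval, $(v^*,d^*)$ traces exactly the graph of $L_{f,n}$ over $]0,2[$.*

For $n=1$, the condition $z_1=1$ says that two tangents meet on the line $u=1$, that is, $g(y_0)=g(y_1)$. Then (6) gives $1/v^*=\frac12[(1-y_0)^{-1}+(y_1-1)^{-1}]$, and we recover the parametrization of [10]. In general, $n+1$ tangents take the place of these two. In case (ii) no equation has to be solved numerically. For instance, the first two relations in (5) become
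$$\begin{aligned}
&1/y_{j+1}=1/y_j-ta_j, &&z_{j+1}=(1-a_j)z_j+t^{-1}\log(y_{j+1}/y_j) &&\text{for }K(P,Q),\\
&y_{j+1}=y_je^{ta_j}, &&z_{j+1}=(1-a_j)z_j+t^{-1}(y_{j+1}-y_j) &&\text{for }K(Q,P).
\end{aligned}$$

Next we give the best quadratic bound. Let $\gamma_0=0$ and $\gamma_{n+1}=(1+\gamma_n^2)/2$, so that $\gamma_n\uparrow1$. The hypothesis below is essentially the one used for $n=1$ in [11].

**Theorem 1.3.** *Suppose that $f$ is twice differentiable at $1$, that $f''(1)>0$, and that for some $\theta\in[0,1]$*
$$f(u)-f'(1)(u-1)\ge\frac{f''(1)}2\,\frac{(u-1)^2}{1+\theta(u-1)}\qquad(u>0).\tag{7}$$
*Then $D_f\ge f''(1)V_n^2/(8\gamma_n^2)$, and the constant is best possible for every $n$. This applies to $f_\alpha$ for $-1\le\alpha\le2$. In particular,*
$$V_n(P,Q)\le2\gamma_n\sqrt{2K(P,Q)},\qquad V_n(P,Q)\le2\gamma_n\sqrt{2K(Q,P)},$$
*and in both inequalities the factors $2\gamma_n=1,\frac54,\frac{89}{64},\dots$ are optimal.*

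Some cases of Theorem 1.1 have closed forms. Taking $f(u)=(1-u)_+$ and $n\ge2$, we obtain the best possible bound
$$V_n/2\le n\delta-(n-1)\delta^{n/(n-1)},\qquad\delta=V/2.\tag{8}$$
In particular $V_n\le nV$. For the larger bicausal distance, which we do not study here, the sharp factor is $2n-1$ [1]. For $K(Q,P)$, formula (4) gives $L_{f_1,\infty}(v)=-\log(1-v/2)-v/2$, which by (1) is a maximal inequality of Harremoës [13]. For $K(P,Q)$ it gives the parametrization
$$v=2(1+t-1/w),\qquad L_{f_0,\infty}(v)=w+\log(tw),\qquad w=\int_0^\infty\frac{e^{-x}}{t+x}\,dx,\quad t>0.\tag{9}$$

## 2. Proofs

We write $M_k=\min_{0\le j\le k}Z_j$, and omit the argument $\lambda$ of $\Psi_k$ when it is fixed. By (2), $\Psi_k$ is continuous on $I$ and $\Psi_k\le\Psi_{k+1}$. The first proposition comes from [4, Proposition 3.1 and Lemma 3.2]. We include a proof because we make no assumption of absolute continuity.

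**Proposition 2.1.** *Formula (1) holds for all $P$ and $Q$.*

**Proof.** Under a causal coupling, $S_k=\Pr(Y^k=X^k\mid X)$ is a function of $X^k$, and $S_kP_k\le Q_k$ as measures. Hence $S_n\le S_k\le Z_k$ for each $k$, and $\Pr(X=Y)\le E_PM_n$.

Conversely, let $U$ be uniform on $[0,1[$ and independent of $X$, and put $G_k=\{U<M_k\}\subset G_{k-1}$. Suppose that $Y^{k-1}$ has law $Q_{k-1}$ and equals $X^{k-1}$ on $G_{k-1}$. The nonnegative measure $Q_k-M_kP_k$ has marginal $\Pr(Y^{k-1}\in\cdot\,,G_k^c)$ on the first $k-1$ coordinates. Put $Y_k=X_k$ on $G_k$. On $G_k^c$, draw $Y_k$ from the disintegration of that measure at $Y^{k-1}$, using new independent randomness. Then $Y^k$ has law $Q_k$ and equals $X^k$ on $G_k$. The coupling is causal, because $Y^k$ is a function of $X^k$ and of variables independent of $X$. It satisfies $\Pr(X=Y)\ge\Pr(G_n)=E_PM_n$. □

**Proposition 2.2.** *For all $P,Q$, $s\in I$ and $\lambda\ge0$,*
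$$D_f\ge\frac{\lambda V_n}2-\max[\psi(s),\Psi_n(s)]\qquad\text{and}\qquad D_f\ge\frac{\lambda V_n}2-\Psi_{n+1}(s).\tag{10}$$

**Proof.** Subtracting $s(u-1)$ from $f$ translates $\psi$ and the $\Psi_k$. We may therefore assume that $0\in I$ and prove (10) at $s=0$. Then $f$ is bounded below and $\bar s\ge0$, so $D_f\ge E_Pf(Z_n)$.

Let $(Z_k,\mathcal F_k)_{0\le k\le n}$ be any nonnegative integrable supermartingale, with $Z_0$ possibly random, and put $C=E[f(Z_n)-\lambda(1-M_n)\mid\mathcal F_0]$. It suffices to show that, almost surely, for all $s\le0$,
$$C\ge s(Z_0-1)-\max\big[\psi(s)+\lambda(1-Z_0),\,\Psi_n(s)\big]\qquad(n\ge1),\tag{11}$$
$$C\ge s(Z_0-1)-\Psi_{n+1}(s)\qquad(n\ge0).\tag{12}$$
By continuity in $s$, the null sets can be chosen independently of $s$. For $n=0$, (12) follows from the definition of $\psi(s-\lambda)$. Let $n\ge1$ and assume (12) for all shorter supermartingales.

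Let $T$ be the first $k$ with $Z_k<Z_0$, and $T=\infty$ if there is none. On $\{T=k\}$ we have $M_n=\min_{k\le j\le n}Z_j$, so the induction hypothesis gives
$$E[f(Z_n)-\lambda(1-M_n)\mid\mathcal F_k]\ge s(Z_k-1)-\Psi_{n-k+1}(s)\ge s(Z_k-1)-\Psi_n(s).$$
On $\{T=\infty\}$ we have $M_n=Z_0$ and $f(Z_n)\ge s(Z_n-1)-\psi(s)$. Since $s\le0$, optional sampling gives $sE[Z_{T\wedge n}\mid\mathcal F_0]\ge sZ_0$. This proves (11).

Now apply (11) at $s'=s-\lambda a$, for $a\in[0,1]$. It gives $C\ge\min[\ell_1(a),\ell_2(a)]$, where
$$\ell_1(a)=(s'+\lambda)(Z_0-1)-\psi(s'),\qquad\ell_2(a)=s'(Z_0-1)-\Psi_n(s').$$
Let $c$ be the right side of (12). By (2), $a\ell_1(a)+(1-a)\ell_2(a)\ge c$ for every $a$. Thus the closed sets $\{\ell_1\ge c\}$ and $\{\ell_2\ge c\}$ cover $[0,1]$, and they contain $1$ and $0$ respectively. By connectedness they intersect, so $C\ge c$. □

For the reverse inequality we use martingales that decrease until they make one jump and then stop, as in [7] and [4, Section 4]. A *$k$-ladder* is a choice of $a_1,\dots,a_k\in[0,1]$, together with $a_0=1$. It defines random variables $J\in\{0,\dots,k\}$ and $H$ by
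$$\Pr(J=j)=a_j\prod_{i=j+1}^k(1-a_i),\qquad H=a_J+a_{J+1}+\dots+a_k.$$
Since $\Pr(J=j)=a_j\Pr(J\le j)$, we have $EH=1$. Conditionally on $J<k$, the variable $H-a_k$ is the corresponding variable of the $(k-1)$-ladder $(a_1,\dots,a_{k-1})$. Hence (2) gives
$$\Psi_{k+1}(s)=\max_{k\text{-ladders}}E\,\psi(s-\lambda H).\tag{13}$$
Given positive values $y_0,\dots,y_k$, put $z_0=y_0$ and $z_j=a_jy_j+(1-a_j)z_{j-1}$. Then $z_j\Pr(J\le j)=E[y_J;J\le j]$, so that $z_k=Ey_J$ and
$$Ez_J=\sum_ja_jE[y_J;J\le j]=E[Hy_J].\tag{14}$$
The ladder is observed through $X_i=1\{J\le k-i\}$, $1\le i\le k$. The martingale $E[y_J\mid X^i]$ takes the values $z_k,z_{k-1},\dots,z_J$, and equals $y_J$ afterwards. Its minimum is thus at most $z_J$. Equality holds if $z_0\le\dots\le z_k$ and $z_j\le y_j$ for all $j$.

**Proposition 2.3.** *Formula (3) holds. Moreover, $L_{f,n}(v)$ is the infimum of $D_f$ over pairs of equivalent measures on finite spaces with $V_n\ge v$.*

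**Proof.** Let $\mathcal C\subset\mathbf R^3$ be the convex hull of the points
$$(y,\,0,\,f(y))\qquad\text{and}\qquad\big(Ey_J,\ 1-E[Hy_J],\ Ef(y_J)\big),$$
where $y>0$, and the second point ranges over all $(n-1)$-ladders with positive values.

Suppose that $(1,d,c)\in\mathcal C$. Under $P$, let the first coordinate select a term of the convex combination. Let the other coordinates be constant for a term of the first kind, and be the observations of the ladder for a term of the second kind. Let $Q$ have density $y$ or $y_J$ accordingly. Then $D_f=c$. Since $M_n\le1$ in the first case and $M_n\le z_J$ in the second, (1) and (14) give $V_n\ge2d$.

If $V_n>v$, we mix both measures with a common trajectory that has a new first coordinate. This multiplies $V_n$ and $D_f\ge0$ by the same factor, which can be chosen to be $v/V_n$. Consequently $L_{f,n}(v)\le G(1,v/2)$, where
$$G(z,d)=\inf\{c:(z,d',c)\in\mathcal C,\ d'\ge d\}.$$

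The function $G$ is convex and nondecreasing in $d$, and $G(z,d)\ge f(z)$ by Jensen's inequality. It is finite for $z>0$ and $d<1$: combine $(x,1-x,f(x))\in\mathcal C$, for small $x$ and with weight close to $1$, with a point of the first kind. So $G$ has a subgradient $(s,\lambda)$ at $(1,v/2)$, and $\lambda\ge0$. For all $(z,d,c)\in\mathcal C$,
$$s(z-1)+\lambda d-c\le\lambda v/2-G(1,v/2).$$
Over points of the first kind, the supremum of the left side is $\psi(s)$; in particular $s\in I$. For points of the second kind, the left side is $E[(s-\lambda H)(y_J-1)-f(y_J)]$, whose supremum is $\Psi_n(s)$ by (13). Therefore
$$L_{f,n}(v)\le G(1,v/2)\le\lambda v/2-\max[\psi(s),\Psi_n(s)].$$
Together with (10), this proves both assertions. □

**Proposition 2.4.** *The sequence $L_{f,n}(v)$ decreases to the right side of (4).*

**Proof.** Appending a constant coordinate shows that $L_{f,n+1}\le L_{f,n}$. Let $\Psi_\infty(s)$ be the integral in (4). For $\lambda>0$ it is convex and satisfies $\lambda\Psi_\infty'=\psi-\Psi_\infty$ in the interior of $I$. Hence, for $0<a\le1$ and $s'=s-\lambda a$,
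$$a\psi(s')+(1-a)\Psi_\infty(s')=\Psi_\infty(s')+\lambda a\,\Psi_\infty'(s')\le\Psi_\infty(s).$$
Induction in (2) gives $\Psi_k\le\Psi_\infty$ for all $k$, and this is trivial for $\lambda=0$. By (10), $L_{f,n}(v)\ge\lambda v/2-\Psi_\infty(s,\lambda)$ for all $s\in I$ and $\lambda\ge0$.

Let $(s_n,\lambda_n)$ attain the maximum in (3), and fix $v'\in\,]v,2[$. Then
$$\lambda_n(v'-v)/2\le L_{f,n}(v')\le L_{f,1}(v')<\infty,\qquad\psi(s_n)\le\lambda_nv/2.$$
Since $\psi(s)\to\infty$ as $|s|\to\infty$, a subsequence converges to some $(s,\lambda)$, and $s\in I$ by lower semicontinuity. The $(n-1)$-ladder $a_j=1/(j+1)$ can be realized as $J=\lfloor nU\rfloor$ with $U$ uniform, and then $H\to-\log U$. By (13) and Fatou's lemma, $\liminf\Psi_n(s_n,\lambda_n)\ge\Psi_\infty(s,\lambda)$ along the subsequence. Thus $\lim L_{f,n}(v)\le\lambda v/2-\Psi_\infty(s,\lambda)$. □

This proves Theorem 1.1. We next identify the optimal ladders.

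**Proof of Theorem 1.2(i).** For regular $f$ we have $I=\,]-\infty,\bar s[$, $\psi(f'(u))=g(u)$ and $1+\psi'=(f')^{-1}$. In particular $\psi$ is strictly convex. Fix $\lambda>0$.

First, $\Psi_{k+1}>\Psi_k$ on $I$. For $k=1$ this follows from (13) and strict convexity. Suppose that $\Psi_k>\Psi_{k-1}$. A value $a$ attaining $\Psi_k(s)$ in (2) is not $1$, because $a=1$ yields $\Psi_1(s)$. Using this same $a$ for $\Psi_{k+1}(s)$ gives the claim. Since $a=0$ and $a=1$ yield $\Psi_k$ and $\Psi_1$ in (2), all maximizers in (2) lie in $]0,1[$.

Given $s\in I$ and an $(n-1)$-ladder, put $s_n=s$, $s_j=s_{j+1}-\lambda a_j$ and $y_j=1+\psi'(s_j)$. Define $z_0,\dots,z_{n-1}$ as in (14), and let
$$F_0=\psi(s_0),\qquad F_j=a_j\psi(s_j)+(1-a_j)F_{j-1}.$$
Then $F_{n-1}=E\psi(s-\lambda H)$ and
$$\frac{\partial F_{n-1}}{\partial a_j}=\big[\psi(s_j)-F_{j-1}-\lambda(z_j-1)\big]\prod_{i=j+1}^{n-1}(1-a_i).$$
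We have seen that $\Psi_n(s)$ is attained in the open cube. At such a maximizer,
$$\psi(s_j)-F_{j-1}=\lambda(z_j-1)\tag{15}$$
for $1\le j<n$. Use (15) with $j=n$ to define $z_n$.

If $j=0$, or if (15) holds at $j$, then $F_j=\psi(s_j)-\lambda(1-a_j)(z_j-1)$. Also, the tangent to $f$ at $y_j$ is $u\mapsto s_j(u-1)-\psi(s_j)$, so that $\lambda a_j(w_j-1)=\psi(s_{j+1})-\psi(s_j)$. It follows that (15) at $j+1$ is equivalent to the second relation in (5). The third relation just says that $z_{j+1}=a_{j+1}y_{j+1}+(1-a_{j+1})z_j$, and we use it to define $a_n$.

Thus every chain satisfies (15) for $1\le j\le n$, with $s_j=f'(y_j)$. Furthermore, each $s\in I$ equals $s_n$ for an *optimal* chain, by which we mean one with $F_{n-1}=\Psi_n(s_n)$.

Consider a chain with $z_n=1$, regarded as an $n$-ladder. Let $P$ be the law of its observations, and let $Q$ have density $y_J$. Then $D_f=d^*$ and $M_n=z_J$, so $V_n=v^*=2(1-E[Hy_J])$. We have
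$$f(y_J)=s_J(y_J-1)-\psi(s_J),\qquad s_J=s_n+\lambda a_n-\lambda H,$$
and $E\psi(s_J)=a_n\psi(s_n)+(1-a_n)F_{n-1}=\psi(s_n)$ by (15). Taking expectations gives $d^*=\lambda v^*/2-\psi(s_n)$.

If the chain is also optimal, then $\psi(s_n)=\Psi_n(s_n)$. By (3), $L_{f,n}(v)\ge\lambda v/2-\psi(s_n)$ for all $v$. Hence $L_{f,n}(v^*)=d^*$, and this line is a supporting line at $v^*$.

By (15), it remains to find a zero of the continuous function $\psi-\Psi_n$. For $s<f'(1)$ we have $\Psi_n(s)\ge\psi(s-\lambda)>\psi(s)$. On the other hand, using $\psi'\ge-1$,
$$\psi(s)-\Psi_n(s)\ge\psi(s)-\Psi_\infty(s)=\lambda\int_0^\infty\psi'(s-\lambda x)e^{-x}dx\ge e^{-1}[\psi(s)-\psi(s-\lambda)]-\lambda.$$
The last expression tends to $\infty$ as $s\uparrow\bar s$. Indeed $\psi(s)\to\infty$ if $\bar s$ is finite, and $\psi'(s)\to\infty$ otherwise. □

The functions $f_\alpha$ with $0\le\alpha\le1$ are regular. For them the first-order conditions are also sufficient.

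**Proposition 2.5.** *Let $f=f_\alpha$ with $0\le\alpha\le1$, and fix $\lambda>0$. The values $s_0=f'(y_0)$ that produce a chain form an interval, on which $s_n$ is strictly increasing. Hence every chain is optimal.*

**Proof.** Put $\beta=\alpha-1\le0$ and $\xi_j=y_j^\beta=1+\beta s_j>0$. Define
$$N_0=y_0,\qquad N_j=\xi_j(y_j-z_{j-1})/\lambda>0\quad(j\ge1),\qquad\Delta_j=z_j-N_j.$$
We have $\lambda(1-a_j)N_j=\xi_j(y_j-z_j)$. Since $w_j$ is the mean of $1+\psi'$ over $[s_j,s_{j+1}]$, we also have $y_{j+1}^\alpha-y_j^\alpha=\alpha\lambda a_jw_j$. Hence $N_{j+1}-(1-a_j)N_j=a_j(\alpha w_j-\beta z_j)$. Subtracting this from $z_{j+1}-(1-a_j)z_j=a_jw_j$ gives
$$\Delta_{j+1}=(1-a_j)\Delta_j-\beta(z_{j+1}-z_j).\tag{16}$$
As $\Delta_0=0$, all the $\Delta_j$ are nonnegative.

Denote differentiation with respect to $s_0$ by a dot, and put $e_j=\dot s_j/\xi_j=\dot y_j/y_j$. From (15) and $\dot s_{j+1}=\dot s_j+\lambda\dot a_j$, induction gives $\dot F_j=(z_j-1)\dot s_{j+1}$. Differentiating (15) then yields $\dot z_j=N_je_j$, which is also true for $j=0$. For $1\le j<n$, differentiating $z_j=a_jy_j+(1-a_j)z_{j-1}$ now gives
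$$A_je_{j+1}=(2N_j-a_jy_j)e_j-(1-a_j)N_{j-1}e_{j-1},$$
where $A_j=N_j\xi_{j+1}/\xi_j=N_j+\beta(z_j-z_{j-1})$ is positive. By (16), this can be rewritten as
$$A_j(e_{j+1}-e_j)=(1-a_j)N_{j-1}(e_j-e_{j-1})+(a_{j-1}-a_j)\Delta_{j-1}e_j.$$
Since $\dot s_1=\dot s_0=1$ and $\xi_1\le\xi_0$, we have $e_1\ge e_0>0$. Since $a_j<a_{j-1}$, induction gives $e_{j+1}\ge e_j>0$. Thus $\dot s_j>0$ wherever the chain exists up to index $j$.

Let $B_j$ be the set of $s_0$ for which it does, so that $B_0=I$. Suppose that $B_j$ is an interval unbounded to the left. On $B_j$ the function $s_{j+1}=s_j+\lambda a_j$ is smooth, with positive derivative wherever it is less than $\bar s$. Hence $B_{j+1}=\{s_0\in B_j:s_{j+1}<\bar s\}$ is also such an interval; it is nonempty by the preceding proof. So $s_n$ is strictly increasing on $B_n$. A chain is therefore determined by $s_n$, and must be the optimal one. □

**Proof of Theorem 1.2(ii).** Multiplying all $y_j,z_j$ by $\kappa>0$ and $\lambda$ by $\kappa^\beta$ transforms chains into chains, and leaves the $a_j$, $v^*$ and $d^*$ unchanged. Take $\kappa=1/z_n$. Proposition 2.5 and the proof of (i) then show that every chain gives a point on the graph.

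If $\alpha=1$, every $t>0$ is admissible. If $\alpha<1$, the chain with $y_0=1$, $\lambda=t$ rescales to the one with $\lambda=1$, $1+\beta s_0=1/t$. So the admissible $t$ form an interval, by Proposition 2.5. On this interval $v^*$ is continuous. By rescaling, its range contains the value $v_\lambda$ supplied by (i), for every $\lambda>0$.

For the chain supplied by (i), $1-v_\lambda/2\ge y_0$ and $0\le f'(1)-f'(y_0)\le n\lambda$. Hence $v_\lambda\to0$ as $\lambda\to0$. The supporting line gives $\lambda(v-v_\lambda)/2\le L_{f,n}(v)<\infty$ for each $v<2$. Hence $v_\lambda\to2$ as $\lambda\to\infty$. The range of $v^*$ is therefore $]0,2[$. □

**Proof of Theorem 1.3.** For a $k$-ladder, let $r=1-a_k$, and let $H'$ belong to the $(k-1)$-ladder $(a_1,\dots,a_{k-1})$. Then $\operatorname{Var}H=r(1+\operatorname{Var}H')-r^2$. By induction, the largest variance of $H$ over $k$-ladders is $\gamma_k^2$, attained with $r=\gamma_k$.

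For $f_2$ we have $\psi(s)\le s^2/2$, so (13) gives $\Psi_{n+1}(\lambda,\lambda)\le\lambda^2\gamma_n^2/2$. Optimizing the second inequality in (10) over $\lambda$, we get $2D_{f_2}\ge V_n^2/(4\gamma_n^2)$. Let $W$ be a martingale with $W_0=0$ under a law $R$ on a finite path space, and put $\overline W_k=\max_{j\le k}W_j$. Applying the last inequality to $R$ and $(1-\varepsilon W_n)R$, with $\varepsilon>0$ small, yields
$$E_R\overline W_n\le\gamma_n(E_RW_n^2)^{1/2}.\tag{17}$$
This is the finite-horizon form of an inequality of Dubins and Schwarz [8].

By Proposition 2.3, it suffices to treat equivalent $P,Q$ on a finite space. Take $R=(1-\theta)P+\theta Q$ and $W_k=d(P_k-Q_k)/dR_k$. Then $dP_k/dR_k=1+\theta W_k$, and $1-Z_k=W_k/(1+\theta W_k)$ is increasing in $W_k$. Whenever $\overline W_k>\overline W_{k-1}$ we have $W_k=\overline W_k$. Therefore
$$\begin{aligned}
\frac{V_n}2&=\sum_{k=1}^nE_R\Big[(1+\theta W_k)\Big(\frac{\overline W_k}{1+\theta\overline W_k}-\frac{\overline W_{k-1}}{1+\theta\overline W_{k-1}}\Big)\Big]\\
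&=\sum_{k=1}^nE_R\frac{\overline W_k-\overline W_{k-1}}{1+\theta\overline W_{k-1}}\le E_R\overline W_n.
\end{aligned}$$
By (7),
$$E_RW_n^2=E_P\frac{(Z_n-1)^2}{1+\theta(Z_n-1)}\le\frac{2D_f}{f''(1)}.$$
Together with (17), this proves the inequality.

For sharpness, take an $n$-ladder with $\operatorname{Var}H=\gamma_n^2$ and the density $y_J=1-\varepsilon(H-1)$. By (14), $V_n\ge2\varepsilon\gamma_n^2$, while $D_f=f''(1)\varepsilon^2\gamma_n^2/2+o(\varepsilon^2)$ as $\varepsilon\to0$.

Finally, let $-1<\alpha<2$ and $x>-1$. Taylor's formula gives
$$f_\alpha(1+x)=x^2\int_0^1(1-t)(1+tx)^{\alpha-2}dt=\tfrac12x^2\,{}_2F_1(2-\alpha,1;3;-x).$$
Exchange the first two parameters in Euler's integral for ${}_2F_1$. The last expression becomes $\frac12x^2E(1+Bx)^{-1}$, where $B$ has the beta law with parameters $2-\alpha$ and $1+\alpha$. Jensen's inequality gives (7) with $\theta=EB=(2-\alpha)/3$. For $\alpha=-1$ and $\alpha=2$, (7) is an equality with the same $\theta$. □

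**Proof of the closed forms.** For $f(u)=(1-u)_+$ we have $D_f=V/2$, $I=\,]-\infty,0]$ and $\psi(s)=(-s-1)_+$. As $\psi$ is nonincreasing, $s=0$ is optimal in (3). By (13), $\Psi_n(0,1/x)=\rho_n(x)/x$ for $x>0$, where $\rho_k(x)$ is the maximum of $E(H-x)_+$ over $(k-1)$-ladders. Here $\rho_k(x)=1-x$ for $x\le0$, $\rho_1(x)=(1-x)_+$, and
$$\rho_{k+1}(x)=\max_{0\le a\le1}\{a(a-x)_++(1-a)\rho_k(x-a)\}.$$
We claim that $\rho_k(x)=(1-x/k)_+^k$ for $x\ge0$. Assume this for $k$. For $a\ge x$, the expression in braces equals $1-x$. For $a\le x$, it is at most $(1-x/(k+1))_+^{k+1}$ by the arithmetic–geometric mean inequality, with equality at $a=x/(k+1)$ when $x\le k+1$. Since $1-x$ obeys the same bound, the claim follows.

Thus, for $\delta\in[0,1]$, (3) shows that $L_{f,n}(v)\le\delta$ if and only if
$$v/2\le\inf_{x>0}\{x\delta+(1-x/n)_+^n\}=n\delta-(n-1)\delta^{n/(n-1)}.$$
The right side is an increasing bijection of $[0,1]$, which proves (8) and its optimality.

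For $f_1$ we have $\psi(s)=e^s-1-s$, so $\min_s\Psi_\infty=\lambda-\log(1+\lambda)$. The maximum in (4) is attained at $1+\lambda=(1-v/2)^{-1}$, and has the stated value.

For $f_0$ we have $\psi(s)=-s-\log(1-s)$ for $s<1$. The maximum in (4) is positive by Theorem 1.3, so it is attained with $\lambda>0$. The objective is concave in $(s,\lambda)$, so its maximizers are its stationary points. With $s=1-\lambda t$ it becomes
$$1-\lambda(t+1-v/2)+\log\lambda+\int_0^\infty\log(t+x)e^{-x}dx.$$
Stationarity means $\lambda=w=(t+1-v/2)^{-1}$, and the integral equals $\log t+w$. This gives (9). Every $t>0$ occurs, because $(t+1)^{-1}<w<t^{-1}$. □
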